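# The Number of Policy Iterations Needed to Price an American Option

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how many iterations classical policy iteration needs to price an option with $N$ exercise dates. The known bound is of order $N$, the number of steps of backward induction. For every nondegenerate time-homogeneous diffusion, we prove that $O(\sqrt{N/\log N})$ iterations reach any fixed accuracy, uniformly over normalized payoffs, discount factors and initial policies. The American put in the Black–Scholes model needs this many. For stationary reversible chains, the error after $J$ iterations is $O(e^{-cJ^2/N})$ with absolute constants. For the $d$-dimensional Black–Scholes model started at a point, the worst-case number of iterations is $\min\{N,\sqrt{Nd}\}$ up to a factor $\sqrt{\log N}$. The upper bounds are stable under regression errors if the initial states are dispersed. The proofs reduce the error to a count of records along a path, and use a new record inequality for reversible Markov chains.

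**Keywords:** American options; optimal stopping; policy iteration; records; reinforcement learning; reversible Markov chains

## 1. Introduction

An American option is usually priced by restricting exercise to $N$ dates. The regression methods of Longstaff and Schwartz [1] and Tsitsiklis and Van Roy [2] then solve $N$ regression problems, each of which has to wait for the previous one. Li [3] proposed to fit a single function of time and state to the cash flows of an exercise policy, improve the policy at all dates at once, and repeat. In the experiments of [3], where $N=10$, five iterations were enough. Whether the method takes fewer sequential steps than backward induction depends on how this number grows with $N$.

The underlying scheme is the policy iteration of Howard [4]. Kolodko and Schoenmakers [5] developed it for Bermudan options and proved that it terminates in $O(N)$ steps. The bound of Li [3], which builds on Antos et al. [6], has the iteration term $\gamma^{J/2}$, where $\gamma=e^{-rT/N}$ is the one-period discount factor. This term is at least $e^{-rT/2}$ for all $J\le N$. For finite-difference obstacle problems, Bokanowski et al. [7] and Reisinger and Witte [8] obtained bounds linear in the number of grid points. We know of no earlier $o(N)$ bound for Bermudan policy iteration in diffusion models.

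Another line of work changes the algorithm. Chen and Goldberg [9] pointed out that iterative methods lacked guarantees after few iterations, and gave a dual expansion with error $O(1/J)$ after $J$ levels. Wang and Zhou [10] obtained the rate $O(1/J)$ for smooth payoffs by using randomized exercise with a slowly increasing cap on the intensity. Chee et al. [11] proved factorial convergence for an entropy-regularized problem at a fixed temperature. These results do not cover the classical iteration.

The closest earlier result comes from graph algorithms. Cui et al. [12] showed that an active-set method for PageRank needs about $(1-\gamma)^{-1/2}$ expansions; see also Zhou [13]. Their method can be read as policy iteration for the perpetual stopping of a random walk on an undirected graph. They cite the Carne–Varopoulos bound [14,15] as motivation, note that it does not suffice, and argue with a quadratic potential. That potential is unavailable for a finite maturity, because the chain $(n,X_n)$ is not reversible.

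In this paper, we find the order of the number of iterations for a finite maturity. We show that:

(a) $O(\sqrt{N/\log N})$ iterations suffice for every nondegenerate diffusion, and the American put needs this many.

(b) For regular diffusions, $O(\sqrt N)$ iterations bring the error below any given power of $1/N$. In comparison, a rate $O(1/J)$ guarantees the error $1/N$ only after order $N$ steps.

(c) For stationary reversible chains the convergence is Gaussian in $J/\sqrt N$ and independent of the dimension. For a Black–Scholes model started at a point, the dimension does matter.

The paper is organized in six sections. Section 2 fixes the notation. Section 3 recalls the algorithm and reduces its error to the probability of a path event. Section 4 contains the upper bounds and the record inequality. Section 5 treats specific models and gives the lower bounds, and Section 6 concludes. The theorems are proved in Appendix A.

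## 2. Pricing of American Options and Stopping Times

Let $(X_n)_{n\ge0}$ be a time-homogeneous Markov chain with transition kernel $Q$ and natural filtration $(\mathcal F_n)$. If the model is a continuous-time process $X(t)$ and the maturity is $T$, we put $\Delta=T/N$ and $X_n=X(n\Delta)$. The discount factor is $\gamma\in(0,1]$. The payoff $g\ge0$ is measurable, and $Q^ng$ is finite everywhere for $n\le N$. We assume that
$$G=\max_{0\le n\le N}g(X_n)$$
satisfies $\|G\|_4<\infty$. In particular, $g$ need not be bounded or continuous.

A *policy* $\tau$ is given by measurable continuation sets $A(0),\dots,A(N-1)$ and $A(N)=\emptyset$. Its stopping times are $\tau_n=\min\{i\ge n:X_i\notin A(i)\}$. Its value and continuation value are
$$V^\tau_n(x)=\mathrm E[\gamma^{\tau_n-n}g(X_{\tau_n})\mid X_n=x],\qquad C^\tau_n=\gamma QV^\tau_{n+1}.$$
Thus $V^\tau_n$ equals $C^\tau_n$ on $A(n)$ and $g$ elsewhere. The optimal values satisfy
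$$V^*_N=g,\qquad C^*_n=\gamma QV^*_{n+1},\qquad V^*_n=\max\{g,C^*_n\}.$$
As in [3], the first exercise date is $n=1$, so the price is $C^*_0(X_0)$. We measure the error of a policy by
$$\mathcal E(\tau)=\max_{0\le n<N}\|C^*_n(X_n)-C^\tau_n(X_n)\|_2 .$$
It is at most $\|G\|_4$, and it bounds the pricing error when $X_0$ is deterministic. It also bounds $\|C^*-C^\tau\|$, where
$$\|f\|^2=\frac1N\sum_{n=0}^{N-1}\|f_n(X_n)\|_2^2$$
is the norm used in [3].

Throughout, $c_1$ denotes a large and $c_2$ a small positive constant. Both may change from line to line.

## 3. Iteration Algorithm

We study the algorithm of [3], with the initial policy numbered $0$.

> **Algorithm 1.** Policy iteration for American options.
>
> **Require:** any policy $\tau^0$ and a number of iterations $J\ge1$.
>
> For $j=0,\dots,J-1$:
>
> 1. Compute an estimate $\hat C^j$ of the function $(n,x)\mapsto C^{\tau^j}_n(x)$.
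> 2. Let $\tau^{j+1}$ exercise at a date $n<N$ exactly when $g(X_n)\ge\hat C^j_n(X_n)$.
>
> **Return** $\tau^J$.

The iteration is *exact* if $\hat C^j=C^{\tau^j}$ for all $j$. In [3], $\hat C^j$ is a truncated least-squares fit that uses the simulated data of all dates.

Our analysis rests on the following notions. A *labelling* is a sequence of measurable functions
$$\ell_0\le\ell_1\le\ell_2\le\cdots$$
from the state space to $\mathbb R\cup\{\infty\}$. We write $L_n=\ell_n(X_n)$. A finite sequence $(L_i)$ *contains a staircase of height $J$* if, for some index $n$, the maxima
$$\max_{s\le i\le n}L_i,\qquad s\le n,$$
take each of the values $1,2,\dots,J$. Every sequence contains a staircase of height $0$. Define
$$\Psi(J)=\sup_{\ell}\ \mathrm P(L_0,\dots,L_N\text{ contains a staircase of height }J),$$
where the supremum is over all labellings. This quantity depends only on the law of $(X_0,\dots,X_N)$.

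**Theorem 1.** *Let $\tau^0$ be any policy.*

*(a) The exact iteration satisfies $\mathcal E(\tau^J)\le\|G\|_4\,\Psi(J-1)^{1/4}$.*

*(b) Suppose that $g\le B$ and $|\hat C^j|\le B$, and that for some $\kappa\ge1$,*
$$\mathrm{Law}(X_n)\le\kappa\,\mathrm{Law}(X_k)\qquad\text{for all }n\le2N,\ k<N.\tag{1}$$
*Then*
$$\mathcal E(\tau^J)\le B\,\Psi(J-1)^{1/2}+N^{5/2}\Big(\kappa\sum_{j<J}\|\hat C^j-C^{\tau^j}\|^2\Big)^{1/2}.$$

In the proof, $\ell_n(x)$ is the number of iterations that pass before a reference iteration finds that one should continue at $(n,x)$. The labels increase with $n$ because the model and the payoff do not depend on time.

## 4. Convergence Analysis

By a *nondegenerate diffusion* we mean a solution of
$$\mathrm dX(t)=b(X(t))\,\mathrm dt+\sigma(X(t))\,\mathrm dW(t)$$
that never leaves an open set $O\subset\mathbb R^d$ and does not explode. On $O$, the drift $b$ is locally Lipschitz, and the $d\times d$ matrix $\sigma$ is invertible and twice continuously differentiable. The law of $X(0)$ is arbitrary.

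The diffusion is *regular* if, in addition, $O=\mathbb R^d$, $b$ is bounded, and $\sigma\sigma^\top$ is uniformly elliptic and bounded together with its first and second derivatives. Log-prices in a Black–Scholes model with invertible covariance form a regular diffusion.

The following theorem is our main result.

**Theorem 2.** *Fix a nondegenerate diffusion and a maturity $T$.*

*(a) For every $\varepsilon\in(0,1)$ there is a constant $c_\varepsilon$ with the following property. If $N\ge2$ and*
$$J\ge c_\varepsilon\sqrt{N/\log N},$$
*then $\Psi(J-1)\le\varepsilon^4$. Hence the exact iteration satisfies $\mathcal E(\tau^J)\le\varepsilon\|G\|_4$ for all $g$, $\gamma$ and $\tau^0$.*

*(b) If the diffusion is regular, the exact iteration satisfies*
$$\mathcal E(\tau^J)\le c_1\|G\|_4\exp\Big(-c_2\min\Big\{\frac{J^2\log N}{N},\,N^{1/5}\Big\}\Big),$$
*where $c_1,c_2$ depend only on $b$, $\sigma$ and $T$.*

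Theorem 2 does not assume reversibility, but its constants depend on the model. Under reversibility and stationarity, a square-root bound holds with absolute constants. Recall that $Q$ is *reversible* with respect to a measure $\mu$ if $\mu(\mathrm dx)Q(x,\mathrm dy)$ is symmetric.

**Theorem 3.** *Let $Q$ be reversible with respect to a probability measure $\mu$, and let $X_0\sim\mu$. Then the exact iteration satisfies*
$$\mathcal E(\tau^J)\le c_1\|G\|_4\exp\Big(-c_2\max\Big\{\frac{J^2}{N},\,J\sqrt{1-\gamma}\Big\}\Big),$$
*where $c_1,c_2$ are absolute constants.*

The second term in the maximum corresponds to the rate found for PageRank in [12]. The first needs no discounting. It cannot be improved in general, by Example 1 below.

Both theorems come from an inequality for records. Cut time into blocks $[im,(i+1)m)$ of length $m\ge1$. For integers $0\le u<v$, let $R_m[u,v]$ be the number of $i\in\{u,\dots,v-1\}$ such that
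$$\max_{im\le s<(i+1)m}L_s>\max_{(i+1)m\le s\le vm}L_s.\tag{2}$$
For $m=1$, this counts the strict records of $(L_s)$ read backwards from time $v$. For an event $F$ determined by $(X_0,\dots,X_t)$, define the operator
$$K_F\varphi(x)=\mathrm E_x[1_F\,\varphi(X_t)].$$

**Theorem 4.** *Let $Q$ be reversible with respect to a $\sigma$-finite measure $\mu$. For every labelling, all integers $m,q\ge1$ and all $z>0$, the event $F=\{R_m[0,q]\ge z\}$, with $t=qm$, satisfies*
$$\|K_F\|_{L^2(\mu)\to L^2(\mu)}\le2\cdot2^{-z^2/(10^4q)}.$$

**Remark 1.** A symmetric random walk on the line with continuous steps has order $\sqrt q$ records in $q$ steps, by the theorem of Sparre Andersen [16]; see [17]. Theorem 4 shows that no function of a stationary reversible chain has a larger order. It also contains the Carne–Varopoulos bound, up to the constant in the exponent. To see this, take $m=1$ and let every $\ell_n$ be the graph distance to a state $y$. A path from $x$ to $y$ then has at least $\mathrm{dist}(x,y)$ backward records.

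We now return to the fitted algorithm. Let $\mathrm E_M$ denote expectation over the training data.

**Corollary 1.** *Consider a nondegenerate diffusion satisfying (1). Let $g\le B$, $|\hat C^j|\le B$ and $J=\lceil c_\varepsilon\sqrt{N/\log N}\rceil$. If $\mathrm E_M\|\hat C^j-C^{\tau^j}\|^2\le\delta^2$ for all $j<J$, then*
$$\mathrm E_M\,\mathcal E(\tau^J)\le\varepsilon B+N^{5/2}(\kappa J)^{1/2}\delta.$$

**Remark 2.** The regression error $\delta$ is the quantity that is estimated through covering numbers in the proof of Lemma A2 of [3]. Condition (1) holds with $\kappa=1$ for a stationary chain.

In the Black–Scholes model, $X(t)=X(0)+Z(t)$ with an independent Gaussian process $Z$. Give $X(0)$ a density proportional to $e^{-|x-x_0|}$. The ratio of the densities of $X(t)$ and $X(0)$ then lies between $\mathrm Ee^{-|Z(t)|}$ and $\mathrm Ee^{|Z(t)|}$. So (1) holds with $\kappa$ independent of $N$. Example 3 shows that the condition cannot be dropped.

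## 5. Examples

### 5.1. American Put

The order in Theorem 2(a) is attained by the standard put, for both of the usual initial policies.

**Theorem 5.** *Let $X$ be the log-price in the one-dimensional Black–Scholes model with interest rate $r>0$, volatility $\sigma>0$ and no dividends. Let $g(x)=(1-e^x)^+$ and $\gamma=e^{-r\Delta}$. Let $\tau^0$ either always exercise at once or always wait until maturity. There are $x_0\in\mathbb R$ and $\varepsilon_0,c_2>0$, depending only on $r,\sigma,T$, such that for all large $N$,*
$$C^*_0(x_0)-C^{\tau^J}_0(x_0)\ge\varepsilon_0\qquad\text{whenever }1\le J\le c_2\sqrt{N/\log N}.$$

In particular, no fixed number of iterations is adequate as the exercise grid is refined.

### 5.2. Multi-Dimensional Black–Scholes Model

After a linear change of the log-prices, the model is $X(t)=x_0+bt+W(t)$ in $\mathbb R^d$. For the parameters in [3], $|b|^2T=0.0225\,d$.

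**Theorem 6.** *(a) In this model the exact iteration satisfies*
$$\mathcal E(\tau^J)\le\|G\|_4\exp\big(c_1(d+|b|^2T)-c_2J^2/N\big)$$
*with absolute constants $c_1,c_2$.*

*(b) Let $x_0=b=0$, $T=1$, $N\ge40$, $\gamma=e^{-0.05/N}$ and $g(x)=1+1_{\{|x|>\sqrt d/2\}}$. If $\tau^0$ always exercises at once, the exact iteration satisfies*
$$C^*_0(0)-C^{\tau^J}_0(0)\ge0.12\qquad\text{whenever }1\le J\le\tfrac1{176}\min\big\{N,\sqrt{Nd/\log N}\big\}.$$

Note that $\Psi(J)=0$ for $J>N+1$. Over models with $|b|^2T=O(d)$, the worst-case number of iterations for a small fixed error is therefore $\min\{N,\sqrt{Nd}\}$, up to a factor $O(\sqrt{\log N})$. Policy iteration takes $o(N)$ steps when $d=o(N)$, and it can take order $N$ steps when $d\ge N\log N$.

### 5.3. Stochastic Volatility Model

Consider independent Heston assets [18], each with a correlation in $(-1,1)$ between price and variance. In the coordinates of log-price and variance, the coefficients are smooth and the diffusion matrix is invertible on $(\mathbb R\times(0,\infty))^d$. The process stays in this set under the Feller condition, so Theorem 2(a) applies. The parameters in [3] meet that condition with equality, since $2\cdot2\cdot0.01=0.2^2$. This includes the experiments with $r=0$, for which $\gamma^{J/2}$ does not decay at all.

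### 5.4. Sharpness of the Assumptions

In the following examples, $\tau^0$ always exercises at once.

**Example 1 (the exponent $J^2/N$).** Take the stationary simple random walk on $\mathbb Z/8J\mathbb Z$, with $1\le J\le N/8$, $\gamma=1$ and $g=1+1_{\{0\}}$. By induction, $C^{\tau^j}_n=1$ at all states at distance more than $j+1$ from $0$. For $j=J$, these states have mass at least $3/8$.

At such a state, $C^*_0-1$ is the probability of reaching $0$ by time $N$. This is at least the probability that a sum of $N$ random signs is at least $4J$. The standard lower bound for binomial tails gives $\mathcal E(\tau^J)\ge c_2e^{-c_1J^2/N}$.

**Example 2 (no reversibility and no noise).** Let $X(t)=X(0)+t$ on $\mathbb R/\mathbb Z$, with $X(0)$ uniform, $T=\gamma=1$, $N\ge4$ and $g=1+1_{[3/4,1)}$. Then $C^*_0\equiv2$. By induction, $C^{\tau^j}_n=1$ on $[0,\frac34-\frac{j+1}N)$. Hence $\mathcal E(\tau^J)\ge1/2$ for $J+1\le N/4$.

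So reversibility cannot be dropped from Theorem 3, nor nondegeneracy from Theorem 2. If we take $X(0)=0$ instead, the state is the time, and the same computation rules out general time-dependent payoffs.

**Example 3 (no dispersed start).** Take the model of Theorem 6(b) with $d=1$ and $N$ large, and put $n_0=\lfloor N/\log^2N\rfloor$. Let $\hat C^j_n(x)=0$ if $n\le n_0$ and $|x|>1/4$, and let $\hat C^j=C^{\tau^j}$ elsewhere. Then
$$\|\hat C^j-C^{\tau^j}\|^2\le8e^{-N/(32n_0)},$$
which decays faster than every power of $1/N$.

Suppose that $\tau^j$ exercises everywhere at date $n+1$, where $n\le n_0$. For $|x|\le1/4$ we then have $C^{\tau^j}_n(x)\le\gamma(1+2e^{-N/32})\le1$. So $\tau^{j+1}$ exercises everywhere at date $n$. For $J\le n_0$, it follows that $\tau^J$ exercises everywhere at date $1$ and that $C^{\tau^J}_0(0)\le1$. The price, however, exceeds $1.12$. Thus very small regression errors can destroy the square-root speed-up when all paths start from one point.

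## 6. Conclusions

For nondegenerate diffusions, classical policy iteration needs $O(\sqrt{N/\log N})$ iterations, and this order is attained by the American put. This gives a precise sense in which the method of [3] improves on backward induction, and it shows the limits of the improvement. The count concerns sequential regressions. Each of them uses the data of all dates, so we make no claim about total arithmetic cost.

Several questions remain open. The dependence on the dimension is known only up to a factor $\sqrt{\log N}$. We have not optimized the power of $N$ in Corollary 1 or the constant in Theorem 4. Theorem 2 does not cover the Heston model when the Feller condition fails.

## Appendix A. Proofs

### A.1. Reduction to Staircases

We first study a reference iteration with a bounded measurable running cost $\zeta\ge0$. The cost will absorb the regression errors. Put $\mathcal Tw=\gamma Qw-\zeta$.

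Let $A_0(n)=\emptyset$ for all $n$ and $A_j(N)=\emptyset$ for all $j$. Define
$$u^j_n=\begin{cases}\mathcal Tu^j_{n+1}&\text{on }A_j(n),\\ g&\text{elsewhere,}\end{cases}\qquad A_{j+1}(n)=\{\mathcal Tu^j_{n+1}>g\}\quad(n<N).$$
Let $u^*_N=g$ and $u^*_n=\max\{g,\mathcal Tu^*_{n+1}\}$. The monotonicity in $j$ below is classical [4,5].

**Lemma A1.** *We have $g\le u^j\le u^{j+1}\le u^*$, and $u^j=u^*$ for $j\ge N$. Moreover, $A_j(n)\subset A_{j+1}(n)$ and $A_j(n+1)\subset A_j(n)$.*

**Proof.** If $u^{j+1}_{n+1}\ge u^j_{n+1}$, the definitions give
$$u^{j+1}_n\ge\max\{g,\mathcal Tu^j_{n+1}\}\ge u^j_n.$$
By backward induction, this holds for all $n<N$. Backward induction also gives $u^j\le u^*$. The displayed inequality then yields $u^j_n=u^*_n$ for $n\ge N-j$, by induction on $j$. The sets increase with $j$ because $u^j$ does.

We prove by induction on $j$ that $A_j(n)$ and $u^j_n$ are nonincreasing in $n$. This is clear for $j=0$. If it holds for $j$, then $A_{j+1}(n+1)\subset A_{j+1}(n)$. Now argue backwards in $n$. Outside $A_{j+1}(n+1)$ we have $u^{j+1}_{n+1}=g\le u^{j+1}_n$. On that set,
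$$u^{j+1}_{n+1}=\mathcal Tu^{j+1}_{n+2}\le\mathcal Tu^{j+1}_{n+1}=u^{j+1}_n.\qquad\square$$

By Lemma A1, the functions
$$\ell_n(x)=\inf\{j\ge0:x\in A_{j+1}(n)\}$$
form a labelling, and $A_j(n)=\{\ell_n<j\}$. For $n<N$, the label $\ell_n(x)$ is finite exactly when $\mathcal Tu^*_{n+1}(x)>g(x)$.

**Lemma A2.** *Let $0\le n\le N$ and $J\ge0$. There is a stopping time $\nu$ with values in $\{n,\dots,N,\infty\}$ such that*
$$(u^*_n-u^J_n)(X_n)\le\mathrm E\big[\gamma^{\nu-n}G\,1_{\{\nu\le N\}}\mid\mathcal F_n\big].$$
*On $\{\nu\le N\}$, the sequence $L_n,\dots,L_{\nu-1}$ contains a staircase of height $J$.*

**Proof.** Put $e^k_i=u^*_i-u^k_i\ge0$ and $e^\infty_i=0$. Let $1\le k<\infty$, $i<N$ and $l=\ell_i(x)$. There are three cases.

- If $l<k$, both $u^*$ and $u^k$ continue at $(i,x)$, so $e^k_i(x)=\gamma Qe^k_{i+1}(x)$.
- If $k\le l<\infty$, then $u^k_i(x)=g(x)$ and $u^*_i(x)=\mathcal Tu^*_{i+1}(x)$. Since $x\notin A_l(i)$, we have $g(x)\ge\mathcal Tu^{l-1}_{i+1}(x)$. Hence $e^k_i(x)\le\gamma Qe^{l-1}_{i+1}(x)$.
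- If $l=\infty$, then $e^k_i(x)=0$.

Define a counter by $\alpha_n=J$ and
$$\alpha_{i+1}=\begin{cases}\alpha_i&\text{if }L_i<\alpha_i,\\ L_i-1&\text{otherwise.}\end{cases}$$
Note that $\alpha_{i+1}$ is $\mathcal F_i$-measurable. Let $\nu$ be the first $i\in[n,N]$ with $\alpha_i=0$, and let $\nu=\infty$ if there is none. The three cases show that, for $n\le i<N$,
$$e^{\alpha_i}_i(X_i)\le\gamma\,\mathrm E[e^{\alpha_{i+1}}_{i+1}(X_{i+1})\mid\mathcal F_i]\qquad\text{on }\{i<\nu\}.$$
Iterate this inequality up to $\nu\wedge N$. Since $e^k_N=0$ for all $k$ and $e^0_i(X_i)\le V^*_i(X_i)\le\mathrm E[G\mid\mathcal F_i]$, the first claim follows.

Suppose that $\nu\le N$ and $1\le k\le J$. Let $s$ be the last time before $\nu$ with $\alpha_s\ge k$. Then $\alpha_{s+1}\le k-1$, so $L_s\ge\alpha_s\ge k$ and $L_s=\alpha_{s+1}+1\le k$. Thus $L_s=k$. For $s<i<\nu$ we have $L_i\le\alpha_{i+1}+1\le k$. Therefore $\max_{s\le i\le\nu-1}L_i=k$. $\square$

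**Proof of Theorem 1.** Write $V^j,C^j$ for $V^{\tau^j},C^{\tau^j}$. Put
$$\eta=\max_{j<J,\ n<N}|\hat C^j_n-C^j_n|,\qquad H_N=0,\qquad H_n=\eta+\gamma QH_{n+1}.$$
We use the reference iteration with $\zeta=H_0$, so that $\zeta\ge H_n$ for all $n$. For the exact iteration, $\eta=\zeta=0$.

*Step 1: approximate improvement.* We claim that for $j<J$ and $n<N$,
$$V^{j+1}_n\ge\max\{g,C^j_n\}-H_n\ge V^j_n-H_n.\tag{A1}$$
The second inequality is clear. For the first, argue backwards in $n$. Where $\tau^{j+1}$ exercises, $V^{j+1}_n=g\ge C^j_n-\eta$. Where it continues, $C^j_n\ge g-\eta$, and the induction hypothesis gives $V^{j+1}_n\ge C^j_n-\gamma QH_{n+1}$. Both cases give (A1).

*Step 2: comparison.* We claim that $V^{j+1}\ge u^j-H$ for $j<J$. For $j=0$, this follows from (A1). Let $j\ge1$ and assume that $V^j\ge u^{j-1}-H$. On $A_j(n)$,
$$\hat C^j_n\ge\gamma QV^j_{n+1}-\eta\ge\gamma Qu^{j-1}_{n+1}-H_n\ge\mathcal Tu^{j-1}_{n+1}>g,$$
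so $\tau^{j+1}$ continues there. Now argue backwards in $n$. On $A_j(n)$,
$$V^{j+1}_n=\gamma QV^{j+1}_{n+1}\ge\gamma Qu^j_{n+1}-\gamma QH_{n+1}\ge u^j_n-H_n.$$
Outside $A_j(n)$ we have $u^j_n=g$, and (A1) applies.

*Step 3: conclusion.* Backward induction gives $V^*_n-u^*_n\le\sum_{i<N-n}Q^i\zeta$. Hence, for $1\le n\le N$,
$$0\le V^*_n-V^J_n\le(u^*_n-u^{J-1}_n)+H_n+\sum_{i<N-n}Q^i\zeta.\tag{A2}$$
By Jensen's inequality, $\mathcal E(\tau^J)\le\max_{1\le n\le N}\|(V^*_n-V^J_n)(X_n)\|_2$.

Evaluate (A2) at $X_n$. By Lemma A2, the first term on the right has $L^2$-norm at most $\|G1_{\{\nu\le N\}}\|_2$, where $\mathrm P(\nu\le N)\le\Psi(J-1)$. The Cauchy–Schwarz inequality proves (a).

In case (b), this norm is at most $B\Psi(J-1)^{1/2}$. The other terms together have norm at most $N^2\max_{i\le2N}\|\eta(X_i)\|_2$. Finally, (1) gives
$$\|\eta(X_i)\|_2^2\le\sum_{j<J}\sum_{k<N}\|(\hat C^j_k-C^j_k)(X_i)\|_2^2\le\kappa N\sum_{j<J}\|\hat C^j-C^j\|^2.\qquad\square$$

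### A.2. Records of Reversible Chains

In this subsection, $Q$ is reversible with respect to $\mu$, and norms and inner products refer to $L^2(\mu)$. Thus $Q$ is a self-adjoint contraction. The operators $K_F$ preserve positivity, so it is enough to test them on nonnegative functions.

The next proof splits a path at its maximum, a classical device of fluctuation theory [16,19]. It also uses an elementary case of the maximal inequality of Stein [20], which we prove directly.

**Lemma A3.** *Let $h$ be a measurable function and $t\ge m\ge1$. Let $U_t$ be the operator $K_F$ for the event*
$$F=\Big\{\max_{0\le s<m}h(X_s)>\max_{m\le s\le t}h(X_s)\Big\}.$$
*Then $\|U_t\|\le12\sqrt{m/t}$.*

**Proof.** Since $\|U_t\|\le1$, we may assume that $t\ge4m$. We first show that for $\psi\ge0$ and $n\ge2m$,
$$\sum_{s=m}^{n-m}\langle U_s\psi,U_{n-s}\psi\rangle\le2m\|\psi\|^2.\tag{A3}$$
The term with index $s$ is an integral over two independent paths, of lengths $s$ and $n-s$, with a common starting point distributed according to $\mu$. Reverse the first path and join it to the second. By reversibility, the result $(Z_0,\dots,Z_n)$ is distributed according to the path measure of the chain started from $\mu$.

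The integrand is at most $\psi(Z_0)\psi(Z_n)$. It vanishes unless the first maximizer of $i\mapsto h(Z_i)$ lies in $(s-m,s+m)$. For a given path, this happens for fewer than $2m$ values of $s$. The sum is therefore at most $2m\langle\psi,Q^n\psi\rangle$, which proves (A3).

Let $\varphi\ge0$, $k=\lceil t/2\rceil$ and $\psi=\max_{k\le i\le t}Q^i\varphi$. Then
$$\psi\le Q^k\varphi+Q^{k+1}\varphi+\sum_{i=k}^{t-2}|Q^{i+2}\varphi-Q^i\varphi|.$$
For $|y|\le1$ we have $|y|^i(1-y^2)\le2/(i+2)$. By the spectral theorem, each of the at most $k$ terms of the sum has norm at most $2\|\varphi\|/k$. Hence $\|\psi\|\le4\|\varphi\|$.

For $m\le s\le\lfloor t/2\rfloor$, dropping the constraints after time $s$ gives
$$U_t\varphi\le U_sQ^{t-s}\varphi\le U_s\psi.$$
Apply (A3) with $n=m+\lfloor t/2\rfloor$. The sum has at least $t/4$ terms, and each is at least $\|U_t\varphi\|^2$. Thus $\|U_t\varphi\|^2\le128(m/t)\|\varphi\|^2$. $\square$

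**Proof of Theorem 4.** Write $R=R_m[0,q]$ and let $p\ge1$ be an integer. The number $\binom Rp$ counts the tuples $0\le i_1<\dots<i_p<q$ of blocks that satisfy (2) with $v=q$. For such a tuple, put
$$i_{p+1}=q,\qquad t_k=i_{k+1}-i_k,\qquad h_k=\ell_{(i_k+1)m}.$$
Since the labels increase with time, $L_s\le h_k(X_s)$ before time $(i_k+1)m$, and $L_s\ge h_k(X_s)$ from that time on. So (2) implies
$$\max_{i_km\le s<(i_k+1)m}h_k(X_s)>\max_{(i_k+1)m\le s\le i_{k+1}m}h_k(X_s).$$
These events concern the consecutive intervals $[i_km,i_{k+1}m]$. Let $U^{(k)}$ be the operator of Lemma A3 for $h_k$. For $\varphi\ge0$, the Markov property gives
$$\mathrm E_x\Big[\binom Rp\varphi(X_{qm})\Big]\le\sum_{i_1<\dots<i_p}\big(Q^{i_1m}U^{(1)}_{t_1m}\cdots U^{(p)}_{t_pm}\varphi\big)(x).$$
The tuple is determined by $(t_1,\dots,t_p)$, and $t^{-1/2}\le\int_{t-1}^ty^{-1/2}\mathrm dy$. Hence the operator on the right has norm at most
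$$12^p\int_{y_k>0,\ \sum y_k\le q}\prod_{k=1}^py_k^{-1/2}\,\mathrm dy=\frac{12^p(\pi q)^{p/2}}{\Gamma(1+p/2)}\le\big(50\sqrt{q/p}\big)^p.$$
The last step uses $\Gamma(1+y)\ge(y/e)^y$.

If $z\ge p$, then $\binom Rp\ge(z/p)^p$ on $F$, so $\|K_F\|\le(50\sqrt{qp}/z)^p$. We may assume that $z\le q$, since otherwise $F$ is empty. Take $p=\lfloor z^2/(10^4q)\rfloor$, which is at most $z$. Then $\|K_F\|\le2^{-p}$, and this also holds if $p=0$. $\square$

A staircase may end at any date, so we need a maximal version of Theorem 4. For $1\le m\le N$, put
$$R^*_m=\max_{1\le q\le N/m}R_m[0,q].$$
A staircase of height $J$ forces $R^*_1\ge J-1$.

**Lemma A4.** *Let $\Lambda\ge1$. Suppose that*
$$\mathrm P\big((X_n,\dots,X_{n'})\in F\big)\le\Lambda\|K_F\|^{1/2}\tag{A4}$$
*for all $1\le n<n'\le\min\{2n,N\}$ and all measurable sets $F$ of paths of length $n'-n$. Then, for every labelling and all $z\ge0$,*
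$$\mathrm P(R^*_m\ge z)\le c_1\Lambda e^{-c_2z^2m/N},$$
*with absolute constants. In particular, $\Psi(J)\le c_1\Lambda e^{-c_2J^2/N}$.*

**Proof.** We may assume that $z^2m/N\ge4$, so $z\ge2$. Decreasing $v$ weakens condition (2). Hence $R_m[u,w]\le R_m[u,v]+R_m[v,w]$.

Let $2^p\le N/m<2^{p+1}$. Split $[0,q]$ into $[0,1],[1,2],[2,4],\dots$ up to the largest power of two not exceeding $q$. Split the remainder according to the binary digits of $q$. Apart from $[0,1]$, the pieces have the form $[u2^i,(u+1)2^i]$ with $u\ge1$ and $i\le p$, so (A4) applies to the corresponding time intervals. At most two pieces have any given length.

We have $R_m[0,1]\le1$ and $2\sum_{k\ge0}2^{-k/4}<13$. So if $R^*_m\ge z$, then for some $k$, one such interval $I\subset[0,N/m]$ of length $2^{p-k}$ has $R_m[I]\ge z2^{-k/4}/26$. There are fewer than $2^{k+1}$ such intervals of this length. Theorem 4, applied to shifted labellings, gives
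$$\mathrm P(R^*_m\ge z)\le3\Lambda\sum_{k\ge0}2^k\exp(-c_22^{k/2}z^2m/N)\le c_1\Lambda e^{-c_2z^2m/N}.\qquad\square$$

**Proof of Theorem 3.** By stationarity, the probability in (A4) is $\langle1,K_F1\rangle\le\|K_F\|\le\|K_F\|^{1/2}$. Lemma A4 with $\Lambda=1$ and Theorem 1(a) give the bound with exponent $J^2/N$.

For the other exponent, let $\gamma<1$ and $k=\lceil J/\sqrt{1-\gamma}\rceil$. Let $\nu$ be given by Lemma A2 for the height $J-1$. By (A2),
$$\|(V^*_n-V^J_n)(X_n)\|_2\le\|G\|_4\big(\gamma^k+\mathrm P(\nu\le n+k)^{1/4}\big).$$
On $\{\nu\le n+k\}$, there is a staircase of height $J-1$ within $k$ steps of time $n$. By stationarity and Lemma A4, this has probability at most $c_1e^{-c_2J^2/k}$. Both terms are therefore at most $c_1e^{-c_2J\sqrt{1-\gamma}}$. $\square$

### A.3. Diffusions

We first consider a Markov process on $\mathbb R^d$ whose transition density is symmetric and satisfies, for some $\lambda\ge1$ and all $t>0$,
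$$\lambda^{-1}t^{-d/2}e^{-\lambda|x-y|^2/t}\le p_t(x,y)\le\lambda t^{-d/2}e^{-|x-y|^2/(\lambda t)}.\tag{A5}$$
Its kernel $Q$ is reversible with respect to Lebesgue measure. By the theorem of Aronson [21], these properties hold for the generator $\frac12\mathrm{div}(a\nabla)$ whenever the symmetric matrix $a(x)$ is bounded and uniformly elliptic.

**Lemma A5.** *For a symmetric transition density and any starting point $x$, the upper bound in (A5) implies (A4) with $\Lambda^2=\lambda^{3/2}(2\pi\lambda)^{3d/4}$.*

**Proof.** Put $t=n\Delta$, $t'=n'\Delta\le2t$ and $w(y)=e^{-|y-x|^2/(2\lambda t')}$. By the Cauchy–Schwarz inequality,
$$\mathrm P\big((X_n,\dots,X_{n'})\in F\big)^2\le\langle p_t(x,\cdot),K_Fw\rangle\;\mathrm E[1/w(X_{n'})].$$
The claim follows from
$$\|p_t(x,\cdot)\|^2\le\lambda t^{-d/2},\qquad\|w\|^2=(\pi\lambda t')^{d/2},\qquad\mathrm E[1/w(X_{n'})]\le\lambda(2\pi\lambda)^{d/2}.\qquad\square$$

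So far we have used only that a staircase has many records. The gain of $\sqrt{\log N}$ comes from the fact that it skips no value.

**Lemma A6.** *Under (A5), for every initial law,*
$$\Psi(J)\le c_1e^{-c_2J^2\log N/N}+c_1e^{-N^{1/5}},$$
*where $c_1,c_2$ depend only on $\lambda$, $d$ and $T$.*

**Proof.** It is enough to treat a fixed starting point $x$. By enlarging $c_1$, we may assume that $N$ is large and $J\ge\sqrt{N/\log N}$. Put $\theta=N^{-1/4}\le1/4$ and $m=\lfloor c_0\log N\rfloor$, where $c_0>0$ is chosen in Step 1.

*Step 1: a hitting estimate.* We show that for every point $y$ and Borel set $S$,
$$Q(y,S)\le\theta\quad\Longrightarrow\quad\mathrm P_y(X_s\in S\text{ for some }1\le s\le m)\le\tfrac12.\tag{A6}$$
Let $D$ be the ball about $y$ of radius $\rho$, where $\rho^2=\Delta\log N/(8\lambda)$. By the lower bound in (A5), the volume of $S\cap D$ is at most $\lambda\Delta^{d/2}N^{1/8}\theta$. The upper bound then gives
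$$\sum_{s=1}^mQ^s(y,S\cap D)\le m\lambda^2N^{-1/8}\le\tfrac14.$$
If the chain leaves $D$ by time $m$, then $X_m$ is at distance at least $\rho/2$ from $y$ or from the exit point. By the strong Markov property and Chebyshev's inequality, this has probability at most
$$2\sup_{y',\,s\le m}\mathrm P_{y'}(|X_s-y'|\ge\rho/2)\le c_1m\Delta/\rho^2.$$
For a small enough $c_0$, this is at most $1/4$. This proves (A6).

*Step 2: a path that skips no value climbs slowly.* Fix a labelling and $1\le n\le N$. Put $h_s=\ell_{\max\{n-s,0\}}$, which is nonincreasing in $s$. For a chain $Y$ with kernel $Q$, define
$$\bar L_s=\max_{i\le s}h_i(Y_i),\qquad s_k=\inf\{s:\bar L_s\ge k\}.$$
Let $I=\lfloor J/2\rfloor-1$, and consider the $I$ indices $k=1,3,\dots,2I-1$. Call $k$ *slow* if $s_{k+2}>s_k+m$.

Define $\xi_k=0$ unless $s_{k+2}<\infty$ and $\bar L_{s_i}=i$ for $i=k,k+1,k+2$. When these conditions hold, let $\xi_k=1-\theta$ if $k$ is slow, and $\xi_k=1$ otherwise. The variable $\xi_k$ is determined by the path up to time $s_{k+2}$.

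Condition on the path up to $s_k$, and suppose that $s_k<\infty$ and $\bar L_{s_k}=k$. Let $S=\{h_{s_k+1}\ge k+2\}$.

- If $Y_{s_k+1}\in S$, the value $k+1$ is skipped and $\xi_k=0$. So if $Q(Y_{s_k},S)>\theta$, the conditional mean of $\xi_k$ is at most $1-\theta$.
- If $k$ is not slow, then $Y$ visits $S$ within the next $m$ steps, because $h_s$ is nonincreasing. So if $Q(Y_{s_k},S)\le\theta$, then (A6) shows that the conditional mean is at most $1-\theta/2$.

Successive conditioning gives $\mathrm E_y\prod_k\xi_k\le(1-\theta/2)^I$ for every $y$.

Let $F_n$ be the event that $\bar L_0,\dots,\bar L_{n-1}$ take each of the values $1,\dots,J-1$ and that at most $I/4$ of the indices are slow. It depends only on $Y_0,\dots,Y_{n-1}$. On $F_n$ we have $\prod_k\xi_k\ge(1-\theta)^{I/4}\ge e^{-\theta I/3}$. Therefore
$$\sup_y\mathrm P_y(F_n)\le e^{-\theta I/6}.$$

*Step 3: time reversal.* By the symmetry of the transition density,
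$$\begin{aligned}\mathrm P_x\big((X_n,\dots,X_1)\in F_n\big)&\le\mathrm P_x(|X_n-x|>N)+\int_{|y-x|\le N}\mathrm E_y[1_{F_n}\,p_\Delta(Y_{n-1},x)]\,\mathrm dy\\&\le c_1e^{-c_2N^2}+c_1N^{3d/2}e^{-\theta I/6}.\end{aligned}$$
Since $\theta I\ge c_2N^{1/4}/\sqrt{\log N}$, the sum of these bounds over $n\le N$ is at most $c_1e^{-N^{1/5}}$.

*Step 4: slow indices give block records.* Suppose that $L$ has a staircase of height $J$ ending at $n$, and apply the definitions of Step 2 to $Y_s=X_{n-s}$. The nondecreasing sequence $\bar L_0,\dots,\bar L_n$ takes the values $1,\dots,J$. So it takes the values $1,\dots,J-1$ by time $n-1$. Unless $(X_n,\dots,X_1)\in F_n$, more than $I/4$ indices are slow.

For each slow $k$, the date $n-s_{k+2}$ is smaller than $n-m$, and its label strictly exceeds all later labels up to time $n$. These dates are more than $m$ apart. They therefore lie in distinct blocks, each of which satisfies (2) with $v=\lfloor n/m\rfloor$. Thus $R^*_m>I/4$. By Lemmas A4 and A5, this has probability at most $c_1e^{-c_2J^2\log N/N}$. Adding the bound of Step 3 completes the proof. $\square$

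**Proof of Theorem 2.** (a) The paths are continuous and stay in $O$. So there is an open set $O_0$, with compact closure in $O$, that contains the path on $[0,T]$ with probability at least $1-\varepsilon^4/2$. Take a smooth function $0\le\chi\le1$ with compact support in $O$ that equals $1$ on $O_0$. Put
$$a=\chi\sigma\sigma^\top+(1-\chi)\mathrm{Id}.$$
Let $X'$ and $X''$ be the diffusions with covariance matrix $a$, the same initial law as $X$, and drifts $\chi b$ and $\frac12\mathrm{div}\,a$, respectively.

By uniqueness in law, $X$ and $X'$ have the same law until they leave $O_0$. The drifts of $X'$ and $X''$ are bounded, and $a$ is uniformly elliptic. By Girsanov's theorem, the law of $X'$ on $[0,T]$ has a square-integrable density with respect to that of $X''$. Thus, for every path event $F$,
$$\mathrm P(X\in F)\le\varepsilon^4/2+c_1\mathrm P(X''\in F)^{1/2}.$$
The generator of $X''$ is $\frac12\mathrm{div}(a\nabla)$, so Lemma A6 applies to it. That lemma covers every labelling, and we obtain
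$$\Psi(J-1)\le\varepsilon^4/2+c_1\exp\big(-c_2\min\{J^2\log N/N,\ N^{1/5}\}\big).\tag{A7}$$
Here the constants depend only on the model, $T$ and $\varepsilon$.

Choose $N_0$ and $c_\varepsilon$ so that the last term is at most $\varepsilon^4/2$ when $N\ge N_0$ and $J\ge c_\varepsilon\sqrt{N/\log N}$. Enlarge $c_\varepsilon$ so that such $J$ exceed $N+2$ when $N<N_0$. In that case $\Psi(J-1)=0$. Theorem 1(a) gives the error bound.

(b) For a regular diffusion we can take $\chi\equiv1$. Then (A7) holds without the term $\varepsilon^4/2$, and Theorem 1(a) applies again. $\square$

**Proof of Corollary 1.** Apply Theorem 1(b) for each realization of the training data. The quantity $\Psi(J-1)$ does not depend on the data and is at most $\varepsilon^4$ by Theorem 2(a). Take expectations and use Jensen's inequality. $\square$

### A.4. The Black–Scholes Model

The lower bounds show that the exercise region shrinks only slightly in each iteration. The analogous effect for finite differences, where the boundary moves by one node per iteration, is known [7,8].

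**Proof of Theorem 5.** Let $v_A(t,x)$, $v_P(t,x)$ and $v_C(t,x)$ be the prices of the American put, the European put and the European call with strike $1$ and time to maturity $t$. We use two standard facts ([22], Section 25.2).

- There is $x_*<0$ such that $v_A(T,x)=g(x)$ exactly when $x\le x_*$.
- The early exercise premium is positive: $v_P(t,x)<v_A(t,x)$ for $t>0$.

By put–call parity, for $x<0$,
$$v_P(t,x)-g(x)=v_C(t,x)-(1-e^{-rt}).$$
The ratio $v_C(t,x)/(1-e^{-rt})$ increases with $x$. It extends continuously to $[0,T]\times(-\infty,0)$, with value $0$ at $t=0$. It is less than $1$ on $[0,T]\times\{x_*\}$, because $v_P(t,x_*)<v_A(t,x_*)\le v_A(T,x_*)=g(x_*)$ for $t>0$. By compactness, there is $\beta\in(x_*,0)$ such that
$$v_P(t,x)\le g(x)\qquad\text{for all }t\le T,\ x\le\beta.$$
For either initial policy, $C^{\tau^0}_n$ is a European put price. Hence $\tau^1$ exercises on $(-\infty,\beta]$ at all dates.

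Put $s=2\sigma\sqrt{\Delta\log N}+(r+\sigma^2/2)\Delta$. Suppose that $\tau^j$ exercises on $(-\infty,y]$ at all dates, where $y\le\beta$. Since all values are at most $1$,
$$V^{\tau^j}_{n+1}(x)\le1-e^x+e^x1_{\{x>y\}}.$$
Let $\Phi$ be the standard normal distribution function. For $x\le y-s$ and large $N$,
$$C^{\tau^j}_n(x)\le\gamma-e^x+e^x\,\Phi\Big(\frac{x-y+(r+\sigma^2/2)\Delta}{\sigma\sqrt\Delta}\Big)\le\gamma-e^x+N^{-2}\le g(x).$$
So $\tau^{j+1}$ exercises on $(-\infty,y-s]$ at all dates. By induction, $C^{\tau^J}_0\le g$ on $(-\infty,\beta-Js]$.

Fix $x_0\in(x_*,\beta)$. Then $C^{\tau^J}_0(x_0)\le g(x_0)$ for $1\le J\le(\beta-x_0)/s$, and this upper limit is of order $\sqrt{N/\log N}$. On the other hand, rounding stopping times up to the grid and using bounded convergence shows that $C^*_0(x_0)\to v_A(T,x_0)>g(x_0)$ as $N\to\infty$. $\square$

**Proof of Theorem 6.** (a) Brownian motion satisfies the upper bound in (A5) with $\lambda=2$. For $b=0$, Lemmas A4 and A5 therefore give $\Psi(J-1)\le\exp(c_1d-c_2J^2/N)$. For general $b$, the Cameron–Martin formula and the Cauchy–Schwarz inequality give
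$$\mathrm P(X\in F)\le e^{|b|^2T/2}\,\mathrm P(x_0+W\in F)^{1/2}.$$
Now apply Theorem 1(a).

(b) Put $\rho=\sqrt d/2$. The Paley–Zygmund inequality gives $\mathrm P(|W(1)|>\rho)\ge\frac9{16}\cdot\frac d{d+2}\ge\frac3{16}$. Waiting until maturity shows that
$$C^*_0(0)\ge\tfrac{19}{16}e^{-0.05}>1.12.$$
Put
$$s=2\sqrt{\frac{\log N}N}+\frac{4(d+4\log N)}{N\sqrt d}.$$
Suppose that $\tau^j$ exercises on $\{|x|\le y+s\}$ at all dates, where $\rho/2\le y\le\rho-s$. Let $|x|\le y$, and let $Z$ be one increment of the chain. Outside an event of probability at most $2N^{-2}$,
$$x\cdot Z\le2y\sqrt{\log N/N}\qquad\text{and}\qquad N|Z|^2\le2d+8\log N.$$
The second estimate follows from $\mathrm Ee^{N|Z|^2/4}=2^{d/2}$. Together they give $|x+Z|^2\le y^2+2ys\le(y+s)^2$.

The value of $\tau^j$ equals $1$ on $\{|x|\le y+s\}$ and is at most $2$ everywhere. Hence
$$C^{\tau^j}_n(x)\le e^{-0.05/N}(1+2N^{-2})\le1,$$
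and $\tau^{j+1}$ exercises on $\{|x|\le y\}$ at all dates. By induction, $C^{\tau^J}_0(0)\le1$ provided that $(J+1)s\le\rho/2=\sqrt d/4$. This condition holds in the stated range of $J$, because $J+1\le2J$ and
$$\frac s{\sqrt d}\le22\max\Big\{\frac1N,\sqrt{\frac{\log N}{Nd}}\Big\}.\qquad\square$$
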